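# The Exact Exponent of the Number of Samples Needed to Learn the Edges of a Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure of a Bayesian Network (BN) becomes harder to learn as its edges become weaker. Zuk, Margel and Domany measured this difficulty by two parameters of a binary network: the smallest entry $\gamma$ of its probability tables, and the smallest information $\epsilon$ carried by an edge under any conditioning. We determine how far a bound in these parameters can be improved. For fixed $\gamma$, we give upper and lower bounds on the number of samples needed to recover the skeleton. They match up to a factor $2^{o(1/\epsilon)}$, uniformly in the network size and the confidence level. The answer is exponential in $1/\epsilon$, with an exponent that combines the Shannon entropy and the fourth Rényi entropy of a $\gamma$-biased coin. We also show that no choice of penalty lets the MDL score attain this exponent, and that the two parameters give no finite bound for learning edge directions.

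## 1 Introduction

A Bayesian Network describes a joint distribution by a directed acyclic graph and a set of conditional probability tables. When the graph is learned from data, one would like to know how large a sample makes it reliable. Early results (Höffgen 1993; Friedman and Yakhini 1996) concerned the learned *distribution*. Zuk, Margel and Domany (2006) studied the learned *structure*. They made no sparsity assumption. Instead, they assumed that table entries are at least $\gamma$, and that the endpoints of every edge have mutual information at least $\epsilon$ given any set of other variables. Their bound concerns one competing graph at a time, and on $n$ nodes it is informative only beyond $\gamma^{-2n}$ samples. They asked for a bound covering all wrong graphs together, and suggested that a different penalty function might do better.

Later work mostly restricted the graph. Brenner and Sontag (2013) gave polynomial bounds for bounded in-degree, and Gao et al. (2025) found the optimal rate for poly-forests. The general lower bounds of Ghoshal and Honorio (2017) are linear in $n$ for dense graphs and do not involve edge strength. Exponential lower bounds are known for undirected models (Santhanam and Wainwright 2012), but they use edges whose removal barely changes the distribution, which the assumption on $\epsilon$ forbids.

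Closest to our work is that of Canonne et al. (2018). They showed that testing the independence of two bits given an $M$-valued variable takes $\Theta(M^{6/7})$ samples at constant accuracy, and Wadhwa and Dong (2021) applied this test to structure learning. Their hard instances are subject to neither of the two assumptions, and $6/7$ turns out to be the wrong exponent here for every $\gamma>0$.

We show that the number of samples needed to recover the skeleton with probability $1-\delta$ is

$$2^{o(1/\epsilon)}\big(K^{\alpha}L^{1-\alpha}+L\big),\qquad K=2^{\min(n,\,C/\epsilon)},\quad L=\log\frac n\delta. \quad (1)$$

Here $C$ is the capacity of the binary symmetric channel with crossover probability $\gamma$, and

$$\alpha=1-\frac{1}{7+\log_2\big(\gamma^4+(1-\gamma)^4\big)}\in\Big(\frac34,\frac67\Big). \quad (2)$$

In particular, no learner succeeds with a sample size polynomial in $n$, $1/\gamma$ and $1/\epsilon$. This remains true if the learner is told the ordering of the variables, and if every nonzero conditional mutual information is at least $\epsilon$.

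The lower bound has two ingredients. The first is a complete network on $(C-o(1))/\epsilon$ nodes in which every edge has information at least $\epsilon$. We obtain it from a noisy random code with Zipf weights. Random codes were used to shape the entropies of subsystems by Buzzi and Zambotti (2012). We need control of second differences of entropy, for all subsets at once. The second ingredient hides one edge of this network. From Canonne et al. (2018) we take the matching of three moments and the idea of masking informative collisions by uninformative ones. Their masking uses isolated heavy atoms, which the bound $\gamma$ rules out. We find the best masking that $\gamma$ permits, and a test showing that it is the best.

Section 2 contains definitions and estimates for mutual information. Section 3 proves eq. 1. Section 4 treats the MDL score and the directions of the edges, and Section 5 lists what remains open.

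## 2 Preliminaries and Definitions

All variables take the values $\pm1$, and logarithms are natural unless a base is shown. Let $B=\langle G,\Theta\rangle$ be a BN on $X_1,..,X_n$ with distribution $P_B$. The graph $G$ is an *I-map* for a distribution if all the conditional independencies it implies hold, and a *P-map* if no others hold. The *skeleton* of $G$ is its underlying undirected graph. Following Zuk et al. (2006), $\gamma(B)$ is the smallest conditional probability of a value of a node given its parents, and

$$IC_B=\min_{(i,j)\in E(G)}\ \min_{S\not\ni i,j} I(X_i;X_j|X_S).$$

For the empty graph, $IC_B=\infty$. Let $\mathcal B(n,\gamma,\epsilon)$ be the class of $n$-node BNs with $G$ a P-map, $\gamma(B)\ge\gamma$ and $IC_B\ge\epsilon$. Let $N^*=N^*(n,\gamma,\epsilon,\delta)$ be the least number of i.i.d. samples from which some learner, possibly randomized, finds the skeleton of every network in this class with probability at least $1-\delta$.

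We fix $\gamma\in(0,\frac12)$, and all constants may depend on it. Put

$$C_\rho=\tfrac{1+\rho}2\log(1+\rho)+\tfrac{1-\rho}2\log(1-\rho),\qquad C=C_{1-2\gamma},$$

$$\sigma=\gamma^4+(1-\gamma)^4,\qquad b=\log_2(64\sigma)\in(3,6).$$

Then $\alpha=b/(b+1)$, and $C$ equals $\log 2$ minus the entropy of a $\gamma$-biased coin.

A sequence of bits is a *$\gamma$-source* (Santha and Vazirani 1986) if each bit takes each value with probability at least $\gamma$, given any values of the earlier bits. A *$\rho$-mixture* is a finite mixture of product distributions whose coordinate means lie in $[-\rho,\rho]$. Marginals and conditionals of $\rho$-mixtures are $\rho$-mixtures. Hence, for $\rho\le1-2\gamma$, a $\rho$-mixture is a $\gamma$-source in every order.

### 2.1 Mutual Information Properties

We use Pinsker's inequality and the following continuity bound (Cover and Thomas 1991). If $P,Q$ are distributions on $M$ points and $\Delta=\|P-Q\|_1\le\frac12$, then

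$$|H(P)-H(Q)|\le\Delta\log(M/\Delta). \quad (3)$$

**Lemma 1** *If two bits $X,Y$ have covariance $c$, then $c^2/2\le I(X;Y)\le2\sqrt{|c|}$.*

**Proof** The joint law is at $L_1$ distance $|c|$ from the product of its marginals. Pinsker's inequality gives the first bound. The second follows from eq. 3 when $|c|\le\frac12$, and from $I\le\log2$ otherwise. ∎

We will need mutual information that survives perturbation. A *table* is a positive function $T$ on $\{\pm1\}^2$. Write $\langle T\rangle$ for its average, and $I(T)$ for the mutual information of the distribution proportional to $T$. For $\tau\in[0,1]$, set

$$\Phi_\tau(T)=\langle T\rangle\max\big(I(T)-\tau,\,0\big).$$

A *triple* $(i,j|S)$ consists of two variables and a set $S$ of other variables. Given a positive distribution $P$ and $x\in\{\pm1\}^S$, let $T_x(y,y')=2^{|S|+2}P(X_S=x,X_i=y,X_j=y')$. Define

$$I_P^\tau(i,j|S)=2^{-|S|}\sum_x\Phi_\tau(T_x).$$

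This is nonincreasing in $\tau$, and equals $I(X_i;X_j|X_S)$ at $\tau=0$.

A distribution is *tame* if flipping one coordinate changes the probability by a factor of at most $\gamma^{-3}$. A table is tame if $\max T\le\gamma^{-6}\min T$. The tables of a tame distribution are tame.

**Lemma 2** *There is a constant $A$ such that, for all tame tables $T,T'$ and all $0\le\tau'\le\tau\le1$:*

*(i) $|\Phi_\tau(T)-\Phi_\tau(T')|\le A\langle|T-T'|\rangle$.*

*(ii) If $A\langle|T-T'|\rangle\le(\tau-\tau')\langle T\rangle$, then $\Phi_{\tau'}(T')\ge\Phi_\tau(T)$.*

**Proof** The function $\Phi_0$ is smooth and homogeneous of degree one. The tame tables form a convex cone whose slice $\langle T\rangle=1$ is compact, so the gradient of $\Phi_0$ is bounded on this cone. Since $\Phi_\tau(T)=\max(\Phi_0(T)-\tau\langle T\rangle,0)$, we get (i). Under the hypothesis of (ii), part (i) gives $\Phi_{\tau'}(T')\ge\Phi_0(T)-\tau\langle T\rangle$, and $\Phi_{\tau'}(T')$ is also nonnegative. ∎

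**Lemma 3** *Let $P$ be a random tame distribution on $\{\pm1\}^m$, determined by independent choices. Suppose that changing choice $a$ moves $P$ by at most $2p_a$ in $L_1$, where $\sum_a p_a^2=O(m^{-6})$. Then, for large $m$ and any $\tau$, some realization satisfies $I^\tau_P\ge\mathbb E I_P^\tau-m^{-2}$ on all triples.*

**Proof** By Lemma 2(i), choice $a$ affects $I_P^\tau$ by at most $2Ap_a$. The bounded differences inequality (McDiarmid 1989) bounds the failure probability for one triple by $\exp(-2m^{-4}/\sum_a4A^2p_a^2)=e^{-\Omega(m^2)}$. There are fewer than $m^22^m$ triples. ∎

## 3 Learning the Correct Skeleton

Let $N_0=K^\alpha L^{1-\alpha}+L$, with $K$, $L$ and $\alpha$ as in eqs. 1 and 2.

**Theorem 1** *Fix $\gamma\in(0,\frac12)$ and $\omega>0$. There is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, $n\ge2$ and $0<\delta\le\frac14$,*

$$2^{-\omega/\epsilon}N_0\ \le\ N^*(n,\gamma,\epsilon,\delta)\ \le\ \epsilon^{-O(1)}N_0.$$

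We prove the upper bound first, since it shows what a hard network must look like.

### 3.1 The Upper Bound

The first lemma uses the chain-rule argument familiar from undirected models (Bresler 2015).

**Lemma 4** *In a network of $\mathcal B(n,\gamma,\epsilon)$, every node has at most $\log_2K$ parents. Every set of variables, listed in topological order, is a $\gamma$-source.*

**Proof** If $X_j$ has parents $X_{i_1},..,X_{i_d}$, then

$$d\epsilon\le\sum_{k=1}^dI(X_j;X_{i_k}|X_{i_1},..,X_{i_{k-1}})=H(X_j)-H(X_j|X_{i_1},..,X_{i_d})\le C.$$

For the second claim, the law of a node given some of its predecessors is an average of its laws given all of them. ∎

**Lemma 5** *Let $\epsilon\le\frac12$, $d\le1/\epsilon$ and $\Lambda\ge1$. Suppose we have a Poisson$(N)$ number of samples of $(X,Y,Z)$, where $X,Y$ are bits, $Z\in\{\pm1\}^d$, and*

$$N\ge\epsilon^{-O(1)}\big(2^{\alpha d}\Lambda^{1-\alpha}+\Lambda\big)$$

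*for a sufficiently large implied constant. There is a test with the following two properties, each failing with probability $O(e^{-\Lambda}/\epsilon)$. It accepts if $X\perp Y|Z$, whatever the law of $Z$. It rejects if $I(X;Y|Z)\ge\epsilon$ and $Z$ is a $\gamma$-source.*

**Proof** Let $c_z=\mathrm{Cov}(X,Y|Z=z)$ and $\zeta=\epsilon^4/16$. Extend the string $Z$ of each sample by independent fair bits. Consider the depths $\ell$ from $\ell_0=\lfloor\log_2(\zeta N/2)\rfloor$ to $\ell_1=d+\lceil\log_2N\rceil$. Their number is $J=O(1/\epsilon)$.

At depth $\ell$, group the samples by the first $\ell$ bits of their extended strings. A group is a *quadruple* if it has exactly four samples and they share the same $Z$. Let $M_\ell$ be the number of quadruples, and let $U_\ell$ be the sum over quadruples of

$$\tfrac14(x_1-x_2)(y_1-y_2)(x_3-x_4)(y_3-y_4).$$

The test rejects if $U_\ell>4\sqrt{2M_\ell\Lambda}$ for some $\ell$.

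Given the extended strings, the terms of $U_\ell$ are independent, lie in $[-4,4]$, and have means $c_z^2$. Let $\bar U_\ell$ be the sum of these means. By Hoeffding's inequality, $U_\ell$ deviates from $\bar U_\ell$ by more than the threshold, in a given direction, with probability at most $e^{-\Lambda}$. This proves the first property.

For the second, Lemma 1 and Jensen's inequality give $\mathbb E c_Z^2\ge\zeta$. For a prefix $v$, put $\lambda_v=NP(v)$. Stop each extended string at its first prefix with $\lambda_v\le1$. Since the string is a $\gamma$-source, this prefix has $\lambda_v\ge\gamma$. Stopping always occurs by depth $\ell_1$, and it occurs before $\ell_0$ with probability at most $2^{\ell_0}/N\le\zeta/2$. Hence there is a depth $\ell\in[\ell_0,\ell_1]$ whose set $\mathcal V$ of stopping prefixes satisfies

$$\sum_{v\in\mathcal V}P(v)\sum_zP(z|v)c_z^2\ge\frac{\zeta}{2J}.$$

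Let $r=\max(d-\ell,0)$, so that each prefix is compatible with $2^r$ values of $z$. Using $c_z^2\ge c_z^8$, and then convexity twice,

$$\mathbb E\bar U_\ell\ge\sum_{v\in\mathcal V}\frac{e^{-\lambda_v}\lambda_v^4}{24}\sum_zP(z|v)^4c_z^2\ge\frac{\gamma^3N}{66\cdot8^{r}}\sum_{v\in\mathcal V}P(v)\Big(\sum_zP(z|v)c_z^2\Big)^4\ge\frac{\zeta_1N}{8^r},$$

where $\zeta_1=\frac{\gamma^3}{66}(\zeta/2J)^4$.

Since $p^4+(1-p)^4\le\sigma$ on $[\gamma,1-\gamma]$, induction on $r$ gives $\sum_zP(z|v)^4\le\sigma^r$ for every prefix of length $\ell$. Therefore $\mathbb EM_\ell\le N\sigma^r/4$.

Both $\bar U_\ell$ and $M_\ell$ are sums of independent $[0,1]$-valued variables, one for each prefix. Suppose that

$$N>512\,\zeta_1^{-2}\Lambda\,2^{br}. \quad (4)$$

Then Chernoff bounds give $\bar U_\ell\ge\zeta_1N8^{-r}/2$ and $M_\ell\le N\sigma^r$, except with probability $2e^{-\Lambda}$. Together with eq. 4, these imply $\bar U_\ell>8\sqrt{2M_\ell\Lambda}$. So the test rejects with probability at least $1-3e^{-\Lambda}$.

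Finally, $2^r\le\max(1,2^{d+2}/(\zeta N))$. Thus eq. 4 holds once $N\ge\epsilon^{-O(1)}\Lambda$ and $N^{b+1}\ge\epsilon^{-O(1)}\Lambda2^{bd}$, which is our assumption. ∎

**Proof of the upper bound in Theorem 1** For each triple $(i,j|S)$ with $|S|\le\log_2K$, run the test once for each ordering of $S$. Say that $S$ *passes* if all these runs accept. Declare $i$ and $j$ adjacent if no set passes.

There are at most $2n^{2+1/\epsilon}$ runs. So for a suitable $\Lambda=O(L/\epsilon)$, all the guarantees of Lemma 5 hold together with probability at least $1-\delta/2$. If $i,j$ are not adjacent, the parent set of the later one then passes. If they are adjacent, every $S$ is rejected in its topological order, by Lemma 4. A fixed sample of size $\lceil2N\rceil$ supplies the Poisson sample except with probability $e^{-N/3}\le\delta/2$. ∎

### 3.2 Dense Networks with Informative Edges

We now show that the degree bound of Lemma 4 is asymptotically attained. For the rest of Section 3, fix $\rho\in(0,1-2\gamma)$ and $\eta\in(0,\frac15)$, and let the number of variables $m$ grow. Constants may depend on $\rho$ and $\eta$, and all estimates are uniform over triples.

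#### 3.2.1 The Complete Graph

Suppose the coordinates of a noisy codeword are revealed one at a time. Two further coordinates are strongly dependent when the codeword has just become a plausible guess. Zipf weights spread this moment evenly over all times. The next lemma computes the total dependence that it produces.

**Lemma 6** *Let $g(y,y')=(1+\rho y)(1+\rho y')$ and $\varphi(u)=\Phi_0(1+ug)$. Then*

$$\int_0^\infty\varphi(u)u^{-2}du=C_\rho^2.$$

**Proof** Write $g=g'g''$ for the two factors, and let $\psi(u)=(1+u)\log(1+u)-u$. Expressing mutual information through entropies gives

$$\varphi(u)=\big\langle\psi(ug'g'')-\psi(ug')-\psi(ug'')+\psi(u)\big\rangle.$$

As $R\to\infty$, we have $\Gamma(R):=\int_0^R\psi(u)u^{-2}du=\frac12\log^2R-\log R+\text{const}+o(1)$. Since $\langle g'\rangle=\langle g''\rangle=1$, a change of variables gives

$$\int_0^R\frac{\varphi(u)}{u^2}du=\Big\langle g'g''\big[\Gamma(Rg'g'')-\Gamma(Rg')-\Gamma(Rg'')+\Gamma(R)\big]\Big\rangle.$$

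The bracket tends to $\log g'\log g''$, and $\langle g'\log g'\rangle=C_\rho$. ∎

**Lemma 7** *Let $\tau_1=(\log m)^{-9}$. For large $m$, there is a $\rho$-mixture $P^\circ$ on $\{\pm1\}^m$ in which the uniform distribution has weight $\eta$, and which satisfies $I^{\tau_1}_{P^\circ}\ge(1-3\eta)C_\rho/m$ on every triple.*

**Proof** Let $a$ range over the integers from $m^4$ to $\exp(C_\rho m+m^{2/3})$. Put $p_a=\kappa/a$, normalized by $\sum_ap_a=1-2\eta$, so that

$$\kappa=\frac{1-2\eta+o(1)}{C_\rho m}.$$

Draw independent uniform words $c_a\in\{\pm1\}^m$, let $\theta=(\log m)^{-2}$, and define

$$2^mP^\circ(x)=\eta+\eta\prod_k(1+\theta x_k)+\sum_ap_a\prod_k(1+\rho c_{a,k}x_k).$$

We have $\sum_ap_a^2=O(m^{-6})$. By Lemma 3, it suffices to prove

$$\mathbb EI^{\tau_1}_{P^\circ}(i,j|S)\ge(1-2\eta-o(1))\,C_\rho/m. \quad (5)$$

Take $x$ uniform in $\{\pm1\}^S$. The left side of eq. 5 is $\mathbb E\Phi_{\tau_1}(T)$, where

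$$T=\eta+u_0g_0+\sum_au_ag_a,\qquad u_0=\eta\prod_{k\in S}(1+\theta x_k),\qquad u_a=p_a\prod_{k\in S}(1+\rho c_{a,k}x_k).$$

Here $g_0=(1+\theta y)(1+\theta y')$ and $g_a=(1+\rho c_{a,i}y)(1+\rho c_{a,j}y')$. The variables $u_0$, $u_a$ and $g_a$ are mutually independent. Also $\langle T\rangle=\eta+u_0+\sum_a u_a$ has mean one.

Let $\Xi=\prod_{k\in S}(1+\rho\xi_k)$, with fresh independent fair signs $\xi_k$. Then $\mathbb E\Xi=1$, and $u_a$ has the law of $\kappa\Xi/a$.

Let $\mathcal F$ be the event that all $u_a\le m^{-1/2}$, and that all entries of $\sum_au_a(g_a-1)$ are at most $m^{-1/8}$ in absolute value. We have

$$\sum_a\Pr(u_a>m^{-1/2})\le\mathbb E\,\#\{a\ge1:a<\kappa\Xi m^{1/2}\}\le\kappa m^{1/2}=o(1).$$

Each entry of $\sum_au_a1_{\{u_a\le m^{-1/2}\}}(g_a-1)$ has mean zero and variance at most $9m^{-1/2}$. Hence $\Pr(\mathcal F)=1-o(1)$.

*Case 1: $|S|\le\log^2m$.* Here $u_0\ge\eta(1-\theta)^{1/\theta}\ge\eta/4$. With probability at least $\frac12-o(1)$, both $\mathcal F$ and $\langle T\rangle\le2$ hold. Then $T$ is within $m^{-1/8}$ of the table $(\langle T\rangle-u_0)+u_0g_0$, whose covariance is

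$$\theta^2u_0(\langle T\rangle-u_0)/\langle T\rangle^2=\Omega(\theta^2).$$

Since $\tau_1=o(\theta^4)$, Lemmas 1 and 2 give $\Phi_{\tau_1}(T)=\Omega(\theta^4)$. This is much more than eq. 5 requires.

*Case 2: $|S|>\log^2m$.* Let $T^{(a)}$ be $T$ with $u_a$ replaced by $\kappa\Xi/a$. The events that $a$ is the only codeword index with $u_a>m^{-1/2}$ are disjoint. Restricting to them, and using independence,

$$\mathbb E\Phi_{\tau_1}(T)\ge\mathbb E\Big[1_{\mathcal F}\sum_{a:\ \kappa\Xi/a>m^{-1/2}}\Phi_{\tau_1}(T^{(a)})\Big]. \quad (6)$$

Fix $R>1$, and restrict further to the event

$$\langle T\rangle\le R,\qquad m^6\le\Xi\le\exp(C_\rho m+\tfrac12m^{2/3}). \quad (7)$$

Put $a_0=\kappa\Xi/\langle T\rangle$. For large $m$, every integer $a\in[a_0/R,a_0R]$ is a codeword index and has $\kappa\Xi/a\ge\eta/R>m^{-1/2}$. On $\mathcal F$, uniformly over these $a$,

$$T^{(a)}=\langle T\rangle\Big(1+\frac{a_0}ag_a\Big)+o(1).$$

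The signs in $g_a$ do not affect mutual information. So Lemma 2 gives $\Phi_{\tau_1}(T^{(a)})\ge\langle T\rangle(\varphi(a_0/a)-o(1))$. As $a_0\to\infty$ uniformly, these terms form a Riemann sum, and the sum in eq. 6 is at least

$$\kappa\Xi\Big(\int_{1/R}^R\varphi(u)u^{-2}du-o(1)\Big).$$

Under the measure with density $\Xi$, the variable $\log\Xi$ is a sum of $|S|$ bounded i.i.d. terms of mean $C_\rho$. Since $\log^2m<|S|\le m$, Chebyshev's inequality shows that the range in eq. 7 carries $1-o(1)$ of $\mathbb E\Xi$. As $\Xi$ is independent of $T$ and $\mathcal F$,

$$\mathbb E\Phi_{\tau_1}(T)\ge\kappa\Big[\Big(1-\frac1R\Big)\int_{1/R}^R\varphi(u)u^{-2}du-o(1)\Big].$$

Since $R$ is arbitrary, Lemma 6 gives eq. 5. ∎

#### 3.2.2 Removing One Edge

Write the $m$ variables as $(Z,X,Y)$, where $Z$ has $d=m-2$ coordinates. We now make $X$ and $Y$ independent given $Z$, and keep every other dependence.

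**Lemma 8** *Let $\tau_2=m^{-1/6}$. For large $m$, there are numbers $\mu_z,\nu_z$ of absolute value at most $\rho+m^{-1/30}$ such that*

$$P^\dagger(z,x,y)=\tfrac14P^\circ(z)(1+\mu_zx)(1+\nu_zy)$$

*satisfies $I^{\tau_2}_{P^\dagger}\ge(1-4\eta)C_\rho/m$ on every triple other than $(X,Y|Z)$.*

**Proof** Let $t_0=m^{-1/30}$. Independently for each $z$, draw a component of the mixture $P^\circ$ from its posterior given $Z=z$. Let $\mu_z$ and $\nu_z$ be the means of $X$ and $Y$ in this component, plus $t_0e_z$ and $t_0e'_z$ respectively, where $e_z,e'_z$ are independent fair signs.

Then $P^\dagger$ is tame, $P^\dagger\ge\gamma^2P^\circ$, and $\mathbb EP^\dagger=P^\circ$. The choices at $z$ move $P^\dagger$ by at most $2P^\circ(z)$, and $\sum_zP^\circ(z)^2\le(1-\gamma)^d$. By Lemma 3, it suffices to show that $\mathbb EI^{\tau_2}_{P^\dagger}\ge(1-3\eta-o(1))C_\rho/m$.

A triple that involves neither $X$ nor $Y$ has the same law as under $P^\circ$. For any other triple $(i,j|S)$, let $k$ be the number of coordinates of $Z$ that it does not involve.

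*Case 1: $k\ge\sqrt{\log m}$.* Each entry of each table is a sum of independent terms, indexed by the $2^k$ completions of $z$. Each completion has conditional probability at most $(1-\gamma)^k$. The entry therefore has relative standard deviation $O((1-\gamma)^{k/2})=o(\tau_1)$. By Chebyshev's inequality and Lemma 2(ii), for each $x$ the tables of $P^\dagger$ and $P^\circ$ satisfy $\Phi_{\tau_2}(T_x^\dagger)\ge\Phi_{\tau_1}(T_x^\circ)$ with probability $1-o(1)$. Now apply Lemma 7.

*Case 2: $k<\sqrt{\log m}$.* Fix the values of the variables in $S$, and let $z_S$ be the part belonging to $Z$. Every compatible $z$ has weight $w_z=P^\circ(z|z_S)\ge\gamma^{k+2}=m^{-o(1)}$. We claim that, with probability at least $\frac14$, the conditional covariance of $X_i,X_j$ is at least $t_0^2m^{-o(1)}$ in absolute value.

First suppose that the pair is $\{X,Y\}$. Then $k\ge1$, so there are two compatible values $z\ne z'$. The covariance is

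$$\sum w_z\mu_z\nu_z-\Big(\sum w_z\mu_z\Big)\Big(\sum w_z\nu_z\Big).$$

Fix all choices except $e_z$ and $e'_{z'}$. The coefficient of $e_ze'_{z'}$ is $-t_0^2w_zw_{z'}$, so one of the four sign patterns gives absolute value at least $t_0^2w_zw_{z'}$.

For any other pair, we may assume by symmetry that the triple involves $X$, that $Y$ is not in the pair, and that $X_i$ is a coordinate of $Z$. Scale the table so that its entries are probabilities conditional on $z_S$. They are at least $\gamma^4$ and sum to at most one, so the covariance is at least the determinant in absolute value.

Flip one sign $e_z$, with $z$ compatible. Only the row $X_i=z_i$ changes. If $X_j$ belongs to $Z$, one entry moves by at least $\gamma t_0w_z$. If $X_j=X$, both entries move by at least this amount, in opposite directions. Either way the determinant moves by at least $\gamma^5t_0w_z$. For one value of $e_z$, its absolute value is therefore at least half of this. The claim follows.

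By Lemma 1, the table has mutual information at least $m^{-2/15-o(1)}\ge2\tau_2$ with probability at least $\frac14$. Hence $\mathbb EI^{\tau_2}_{P^\dagger}\ge\gamma^2\tau_2/4$, which is much larger than $1/m$. ∎

### 3.3 The Lower Bound

Let $G_1$ be the complete DAG in the order $Z,X,Y$, and let $G_0$ be $G_1$ without the edge $X\to Y$. We build random networks on these two graphs that are hard to tell apart.

Fix an integer $1\le r\le d/2$ and put $N=2^{d-r}$. Write $z=(v,w)$, where $w$ consists of the last $r$ bits. Call $z$ *light* if $P^\circ(z)\le4\cdot2^{-d}$ and $P^\circ(v)\le4/N$. By Markov's inequality, at least half of all strings are light. Because $P^\circ$ has a uniform component of weight $\eta$, the light strings have total mass at least $\eta/2$, and each of them satisfies

$$P^\circ(w|v)\le(4/\eta)2^{-r}. \quad (8)$$

For $t=m^{-1/5}$ and $s\in[-2,2]$, define

$$Q_{z,s}(x,y)=\tfrac14\Big[\big(1+(\mu_z+ts)x\big)\big(1+(\nu_z+ts)y\big)+t^2(1-s^2)xy\Big].$$

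This is an affine function of $s$. For large $m$ it is a distribution, with covariance $t^2(1-s^2)$.

Let $\beta=m^{-3}$. For $h\in\{0,1\}$, draw a distribution $P_h$ as follows, using independent random choices.

1. The prefix $v$ has law $P^\circ(v)$. Each $v$ is declared a *decoy* with probability $\frac12$.
2. If $v$ is not a decoy, $w$ has conditional law $P^\circ(w|v)$. If it is, draw a uniform centre $c\in\{\pm1\}^r$ and use the law $(1-\beta)P^\circ(w|v)+\beta\Pi_c(w)$. Here $\Pi_c$ flips each bit of $c$ independently with probability $\gamma$.
3. Given $z$, the pair $(X,Y)$ has law $Q_{z,s_z}$. If $h=1$, $z$ is light and $v$ is not a decoy, then $s_z$ equals $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. Otherwise $s_z$ is a fair sign.

The two laws of $s_z$, which come from Canonne et al. (2018), have the same first three moments.

**Lemma 9** *Let $\epsilon_m=(1-5\eta)C_\rho/m$. For large $m$, $P_h$ is the distribution of a network in $\mathcal B(m,\gamma,\epsilon_m)$ with graph $G_h$. This holds always for $h=0$, and with probability $1-o(1)$ for $h=1$.*

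**Proof** The law of $v$, and the law of $w$ given $v$, are $(1-2\gamma)$-mixtures. The conditional means of $X$ and $Y$ given their predecessors are at most $\rho+o(1)$ in absolute value. So all conditional probabilities of the network are at least $\gamma$.

Consider a triple other than $(X,Y|Z)$. The tame distribution $P^\circ(z)Q_{z,s_z}(x,y)$ equals $(1+O(t))P^\dagger$ pointwise, and $t=o(\tau_2)$. By Lemmas 2(ii) and 8, it gives the triple information at least $(1-4\eta)C_\rho/m$. The decoys move this distribution by at most $2m^{-3}$ in $L_1$. By eq. 3 they change the information by $O(m^{-2})$, so it remains at least $\epsilon_m$.

Under $P_0$ we have $X\perp Y|Z$. Under $P_1$, the light strings outside decoys have expected mass at least $\eta/4$. This mass is a sum of independent terms, each at most $4/N=o(1)$, so it is at least $\eta/8$ with probability $1-o(1)$. On these strings the covariance is at least $t^2$ in absolute value. Hence $I(X;Y|Z)\ge\eta t^4/16\ge\epsilon_m$.

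An independence between sets implies the corresponding independencies between their members. So $P_h$ has no independencies beyond those of $G_h$. ∎

Let $\mathcal P_h$ be the law of a Poisson$(N)$ number of samples from $P_h$, averaged over the choice of $P_h$. We write $\chi^2(P\|Q)=\sum(P-Q)^2/Q$.

**Lemma 10** *For large $m$, $\ \log\big(1+\chi^2(\mathcal P_1\|\mathcal P_0)\big)\le m^{13}\,2^{d-(b+1)r}$.*

**Proof** Under $\mathcal P_h$, the subsamples belonging to different prefixes $v$ are independent, and their interleaving carries no information about $h$. So $1+\chi^2=\prod_v(1+\chi_v^2)$. A prefix with no light extension has $\chi_v^2=0$.

Fix any other $v$. Its subsample has law $\frac12(F_h+F_*)$, where $F_h$ is the law when $v$ is not a decoy, and $F_*$ is the law when it is. The latter does not depend on $h$. Under each of these laws, the size $k$ of the subsample is Poisson with mean $\lambda_v\le4$.

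Let $\mathcal E$ be the event that some light $z$ occurs at least four times in the subsample. If $z$ occurs $k_z$ times, the likelihood of its $(x,y)$ values is a polynomial of degree at most $k_z$ in $s_z$. Since three moments match, $F_1=F_0$ outside $\mathcal E$. Also $Q_{z,s}\le2Q_{z,s'}$ for all $s,s'$ when $m$ is large. Therefore

$$|F_1/F_0-1|\le2^k1_{\mathcal E}.$$

Under $F_0$ and $F_*$, the $(x,y)$ values have the same conditional law given the $z$ values. So, writing $w_1,..,w_k$ for the observed suffixes,

$$\frac{F_*}{F_0}=\mathbb E_c\prod_{l=1}^k\Big(1-\beta+\beta\frac{\Pi_c(w_l)}{P^\circ(w_l|v)}\Big).$$

On $\mathcal E$, choose four factors belonging to one light string and keep only their last terms. Bound the other factors below by $\frac12$. Since $\mathbb E_c\Pi_c(w)^4=(\sigma/2)^r$, eq. 8 gives

$$F_*/F_0\ge2^{-k}(\beta\eta/4)^4(8\sigma)^r\quad\text{on }\mathcal E.$$

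Combining the two estimates,

$$\chi_v^2\le\sum\frac{(F_1-F_0)^2}{F_*}\le O(m^{12})(8\sigma)^{-r}\,\mathbb E_{F_0}\big[8^k1_{\mathcal E}\big].$$

For light $z$, the count $k_z$ is Poisson under $F_0$, with mean $\lambda_z\le4\cdot2^{-r}$. Summing over the light extensions of $v$,

$$\mathbb E_{F_0}\big[8^k1_{\mathcal E}\big]\le\sum_z\mathbb E_{F_0}\Big[8^k\binom{k_z}4\Big]=\sum_ze^{7\lambda_v}\frac{(8\lambda_z)^4}{24}=O(8^{-r}).$$

Thus $\chi_v^2=O(m^{12}2^{-br})$, and there are $2^{d-r}$ prefixes. ∎

**Proof of the lower bound in Theorem 1** Take

$$m=\min\big(n,\lfloor(1-5\eta)C_\rho/\epsilon\rfloor\big),$$

so that $\epsilon_m\ge\epsilon$. Assume first that $m$ exceeds a large constant $m_0(\gamma,\rho,\eta)$ and that $L\le2^d$. Let $r$ be the least integer with $2^{(b+1)r}\ge m^{15}2^d/L$. Then $1\le r\le d/2$, and

$$N=2^{d-r}\ge\frac{2^{\alpha d}L^{1-\alpha}}{2m^4},\qquad\log\big(1+\chi^2(\mathcal P_1\|\mathcal P_0)\big)\le\frac L{m^2}. \quad (9)$$

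Suppose that a learner succeeds with at most $N/2$ samples. Split the variables into $q=\lfloor n/m\rfloor$ independent blocks of size $m$, and let the remaining variables be isolated fair bits. If every block belongs to $\mathcal B(m,\gamma,\epsilon)$, the whole network belongs to $\mathcal B(n,\gamma,\epsilon)$.

Let $\Sigma_j$ be the skeleton in which block $j$ has graph $G_1$ and all other blocks have graph $G_0$. When every block is an independent draw of $P_0$, each $\Sigma_j$ is a wrong answer. Hence some $\Sigma_j$ is output with probability at most $\delta/q$.

We use this $j$ to test $\mathcal P_1$ against $\mathcal P_0$. Place the given sample in block $j$ and simulate the other variables as above. The test fires if there are enough samples to run the learner and it outputs $\Sigma_j$. Under $\mathcal P_0$ it fires with probability at most $\delta/q$. Under $\mathcal P_1$, by Lemma 9, it fires with probability at least $(1-\delta)(1-o(1))\ge\frac23$. The Cauchy–Schwarz inequality gives $\frac49\le(1+\chi^2)\delta/q$. Since $q/\delta\ge4$,

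$$\log(1+\chi^2)\ge0.4\log(q/\delta). \quad (10)$$

But $n\le2mq$, so $L\le(1+\log2m)\log(q/\delta)$, and eq. 10 contradicts eq. 9. Therefore $N^*>N/2$.

Next we show that $N^*\ge L/4$ whenever $\epsilon\le C$. Apply the same block argument, with exactly $N^*$ samples, to blocks of two fair bits. The bits are either independent, or agree with probability $1-\gamma$, in which case their information is $C$. Here $1+\chi^2\le2^{N^*}$ and $L\le2\log(q/\delta)$, so eq. 10 gives the claim.

This second bound covers the cases $m\le m_0$ and $L>2^d$. In all cases, then,

$$N^*=\Omega\big(m^{-4}2^{\alpha m}L^{1-\alpha}+L\big). \quad (11)$$

Choose $\rho$ and $\eta$ so that $(1-5\eta)C_\rho\ge C-\omega/2$. Then $\log_2K-\omega/(2\epsilon)-1\le m\le1/\epsilon$, and the theorem follows for small $\epsilon$. ∎

All networks in this proof share one ordering, and each of their nonzero conditional mutual informations is at least $\epsilon$. The lower bound therefore holds under both of these additional promises.

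## 4 Consequences and an Example

For $\delta=\frac14$, $n\ge C/\epsilon$ and $\log\log n=o(1/\epsilon)$, Theorem 1 reads

$$N^*=K^{\alpha+o(1)}=2^{(\alpha C+o(1))/\epsilon}.$$

At $\gamma=0.1$, the value in the experiments of Zuk et al. (2006), we have $\alpha\approx0.844$ and $\alpha C\approx0.448$ bits.

We compare this with the MDL score $S_N(G)=LL_N(G)-\Psi|G|$, where $LL_N$ is the maximized log-likelihood and $|G|$ is the number of parameters. The BIC score has $\Psi=\frac12\log N$.

**Proposition 1** *Let $n\ge C/\epsilon$, and let $\Psi$ be any function of $N,n,\gamma,\epsilon$. If maximizing $S_N$ finds the skeleton with probability at least $\frac34$ throughout $\mathcal B(n,\gamma,\epsilon)$, then $N\ge K^{1-o(1)}$ as $\epsilon\to0$.*

**Proof** By Theorem 1, $N\to\infty$. Take $n$ independent fair bits, and let $\hat c$ be the empirical covariance of the first two. By Lemma 1, joining them raises the score of the empty graph by at least $N\hat c^2/2-\Psi$. As $\sqrt N\hat c$ is asymptotically standard normal, $N\hat c^2>1$ with probability above $0.3$ for large $N$. Success therefore requires $\Psi>\frac12$.

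Now take a complete block from Lemma 9 on $m=(C-o(1))/\epsilon$ nodes, with all other nodes isolated. Every DAG with this skeleton has $2^m-1-m$ more parameters than the empty graph. Its log-likelihood is larger by at most $Nm\log2$. It loses to the empty graph unless $N=\Omega(2^m/m)$. ∎

The equivalence class of a DAG is determined by its skeleton and its *v-structures*, which are the patterns $i\to k\leftarrow j$ with $i,j$ nonadjacent. Adjacencies and directions are known to call for different faithfulness assumptions (Ramsey et al. 2006). The next example shows that $\gamma$ and $IC_B$ control only the adjacencies.

**Proposition 2** *For every $\gamma<\frac12$ there is $\epsilon>0$ such that no sample size suffices to learn the equivalence class with probability $\frac34$ throughout $\mathcal B(4,\gamma,\epsilon)$.*

**Proof** For a small $a>0$, let

$$P(z_1,z_2,x,y)=\tfrac1{16}(1+az_1z_2)\big(1+ax(z_1+z_2)\big)\big(1+ay(z_1-z_2)\big).$$

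Clearly $X\perp Y|Z$. Also $X\perp Y$, because $\mathbb EX=\mathbb EY=\mathbb EXY=0$. Thus $P$ has two inequivalent I-maps with the same skeleton. One is $G_0$ with $m=4$. The other, $G'$, has the edge $Z_1\to Z_2$ and edges from both $X$ and $Y$ to both $Z_1$ and $Z_2$.

All conditional probabilities of $P$ are $\frac12+O(a)$. Every adjacent pair has covariance $\pm a+O(a^2)$ under every conditioning, and hence information at least $a^2/3$. For a given DAG, the parameters for which it is not a P-map have Lebesgue measure zero (Meek 1995). So $\mathcal B(4,\gamma,a^2/4)$ contains networks $B_0$ and $B'$, with graphs $G_0$ and $G'$, that are arbitrarily close to $P$. No fixed sample size distinguishes all such pairs. ∎

This example also limits Theorem 2 of Zuk et al. (2006). That theorem asserts a positive error exponent, depending only on $n$, $\gamma$ and $IC_B$, against every graph that is not an I-map. Under $B_0$, consistency of BIC gives $S_N(G_0)>S_N(G')$ with probability tending to one. By the data processing inequality, this event has probability at least $\exp(-N D(P_{B_0}\|P_{B'})-o(N))$ under $B'$, and the relative entropy here is arbitrarily small. So the assertion fails for some graphs with the correct skeleton. Their Lemma 4 treats a graph with fewer parameters as missing a true adjacency, whereas here $|G_0|=11$ and $|G'|=14$.

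Once v-structures are as informative as edges, eq. 1 applies to the full structure.

**Proposition 3** *Restrict $\mathcal B(n,\gamma,\epsilon)$ by requiring $I(X_i;X_j|X_S)\ge\epsilon$ whenever $i\to k\leftarrow j$ is a v-structure and $k\in S$. On this class, both bounds of Theorem 1 hold for learning the equivalence class.*

**Proof** The networks of Section 3.3 have no v-structures, so the lower bound applies. For the upper bound, run the learner of Section 3.1, and consider $i-k-j$ with $i,j$ nonadjacent. If this is a v-structure, no passing set contains $k$. Otherwise, the parent set of the later of $i,j$ passes, and it contains $k$ because it blocks this path. ∎

## 5 Discussion

The parameter $\gamma$ enters the sample complexity twice. Through Shannon entropy, it limits how many informative parents a node can have. Through Rényi entropy of order four, it limits how well the dependence along one edge can be masked. Both limits are attained by the same networks. MDL has to pay for every row of a probability table, which is why it misses the optimal exponent under every penalty.

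Some questions remain. When $n$ is at most a fixed fraction below one of $C/\epsilon$, we may take $m=n$ in eq. 11, and the two bounds agree within a power of $1/\epsilon$. For larger $n$ we have not determined the factor $2^{o(1/\epsilon)}$. We have treated only binary variables and fixed $\gamma$. Finally, our learner runs $n^{O(1/\epsilon)}$ tests, and we have not studied the running time needed to reach the optimal sample size.
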